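\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\e}{\bm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title[Convergence rate of a rescaled projection method]{Uniform doubly exponential convergence of a rescaled projection method for the intersection of an affine subspace and a symmetric cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an affine subspace meets a symmetric cone non-transversally, the alternating projection method may converge sublinearly. We study a path-following variant in which the projection onto the cone is smoothed and the space is rescaled by automorphisms of the cone. Its new step follows a one-parameter group of automorphisms that comes closest to preserving the subspace. We prove that if the intersection is nonempty, then the residual after $k$ iterations is at most $R\exp(1-e^{k/C})$ for every $k$. Here $R$ is an explicit factor given by the initial residual and the size of a solution, and $C$ depends only on the cone. No constraint qualification or bound on the singularity degree is assumed. The iterates converge to a relative interior point of the intersection. If an interior solution with margin $\sigma$ exists, then an interior solution is found exactly in a number of iterations that is doubly logarithmic in $1/\sigma$. The constant $C$ is at most exponential in the dimension, and it is polynomial in the dimension for the product of a fixed number of second-order cones. All bounds count iterations in exact real arithmetic.
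\end{abstract}

\section{Introduction and summary}

Let $K$ be a symmetric cone, such as a product of second-order cones or the positive semidefinite cone, and let $H$ be an affine subspace that meets $K$. The alternating projection method (APM) looks for a point of $H\cap K$ by projecting onto the two sets in turn. It converges linearly when $H$ meets the interior of $K$ \cite{BB}. Otherwise, the error bounds of \cite{Sturm,Lourenco} give the rate $O(k^{-1/(2^{d+1}-2)})$, where $d$ is the singularity degree, i.e., the least number of steps of facial reduction \cite{DLW,LL}. Ochiai, Sekiguchi and Waki showed that such slow convergence does occur. In \cite{OSW1} they obtained the exact rate $\Theta(k^{-1/2})$ for one second-order cone, and $\Theta(k^{-1/6})$ for an example with two. The latter rate also occurs for $3\times3$ matrices \cite{OSW2}.

One remedy is to change the metric during the iteration. Projection and rescaling algorithms \cite{Chubanov,PS,LKMT} find an interior solution of margin $\sigma$ in a number of steps proportional to $\log(1/\sigma)$. Interior-point methods reduce the residual to $\epsilon$ in a number of steps proportional to $\log(1/\epsilon)$, and with a self-dual embedding they need no interior solution \cite{NT,LSZ2}. Superlinear convergence is classical under strict complementarity \cite{LSZ1}. In general, the central path has a Puiseux expansion at its end point \cite{BM}, and superlinear methods based on this expansion are studied in \cite{MST}.

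A local convergence theorem describes only the tail of the sequence. The time needed to reach the tail depends on the data, and it can be very long for a problem that is close to a more singular one. For linear programming, there are path-following methods whose iteration bounds depend only on the dimension \cite{ADLNV}; see also \cite{VY}. They exploit the fact that the central path is nearly polygonal, which has no direct analogue for non-polyhedral cones.

\subsection*{Purpose and contributions}
We ask how fast a projection method can converge when it may rescale the space by automorphisms of $K$, and we require a rate that is valid for all affine subspaces from the first iteration on. Our result is Theorem~\ref{thm:main}. It provides an algorithm, and a constant $C$ that depends only on $K$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $H\cap K\neq\emptyset$, then the $k$th iterate lies in $K$ and its distance from $H$ is at most
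\[
R\,\min\bigl\{\exp(1-e^{k/C}),\ \exp(-k/(4\sqrt r))\bigr\}.
\]
Here $r-1$ is the rank of $K$, and $R=2(1+\tr z)\dist(\e_0,H)$, where $z$ is any solution and $\e_0$ is the unit element. Thus $C\log(1+\log(R/\epsilon))$ iterations give the residual $\epsilon$ for any $\epsilon<R$, whatever the singularity degree and the conditioning of $H$ are.
\item If $H\cap K\neq\emptyset$, then the iterates converge doubly exponentially to a point of $\ri(H\cap K)$. Here the constant factor depends on $H$. The dual iterates converge to a reducing certificate of maximal rank, or to zero if there is none.
\item If $H\cap\inte K\neq\emptyset$, then a point of this set is found exactly. The number of iterations is doubly logarithmic in the reciprocal of the relative margin.
\end{enumerate}
The constant $C$ is at most exponential in the dimension. For the product of a fixed number of second-order cones, which is the setting of \cite{OSW1}, it is polynomial in the dimension.

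The idea comes from Example 1 of \cite{OSW1}. The slow sequence of that example moves along a curve which is, to leading order, an orbit of a one-parameter group of automorphisms of $K$. This group nearly preserves the rescaled subspace (Section~\ref{sec:ex1}). We show that this is a general phenomenon: \emph{every affine subspace is nearly self-similar at every scale, except near a bounded number of scales, and the error decays exponentially with the distance from them} (Proposition~\ref{prop:similar} and Lemma~\ref{lem:eta}). The generator of the group can be computed by linear least squares, and one can follow the group for a long time in a single step. The algorithm needs no knowledge of faces or exponents.

Several ingredients are known. Our projection step is a Newton step in the scaling of Nesterov and Todd \cite{NT}, and it is close to the geodesic step of Permenter \cite{Permenter}. The smoothed projection goes back to \cite{CH}. The linear bound in (i) is the usual one for interior-point methods. B\'ezout's inequality is applied to central paths in \cite{DMS,BM}, and Lemma~\ref{lem:annulus} is an elementary case of a principle used in \cite{BN}. The rescaling step and the uniform doubly exponential bound are, to our knowledge, new.

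We also state the limits of the result. The algorithm is a path-following method, and the theorem does not concern the unmodified APM. We count iterations in exact real arithmetic, and we make no claim on bit complexity. In fixed dimension, Renegar's algebraic algorithm \cite{Renegar} already needs only a doubly logarithmic number of arithmetic operations, and Ye \cite{Ye} obtained such a bound for a quadratic function on a ball. Our contribution is that this dependence on the accuracy is attained, for all symmetric cones and uniformly in the data, by a projection method whose iterations are linear algebra of polynomial size.

\subsection*{Future work}
Our value of $C$ is large. The central path of a linear program can have exponentially many turns \cite{ABGJ}, so we do not expect a polynomial value for all cones. It remains open whether a modified rescaling step gives a bound polynomial in the dimension when the number of turns is small. An analysis in finite precision is also open.

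\subsection*{Organization}
Section~\ref{sec:pre} introduces the notation, the central path and a lemma on algebraic functions. In Section~\ref{sec:main}, we describe the algorithm and prove Theorem~\ref{thm:main}. Section~\ref{sec:ex} contains two examples. The lemmas of Section~\ref{sec:pre} are proved in Appendices~\ref{app:path}--\ref{app:annulus}.

\section{Preliminary}\label{sec:pre}
\subsection{Notation and symbols}
Let $\E$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with unit $\e$ and inner product $\langle x,y\rangle=\tr(x\circ y)$. Its cone of squares $\K$ is self-dual, and every symmetric cone arises in this way. We write $x\preceq y$ for $y-x\in\K$. Functions of $x$ are defined through its spectral decomposition, and $\|x\|^2$ is the sum of the squares of its eigenvalues. We put $\omega=\|\e\|=\sqrt r$. For a second-order cone, this inner product is twice the usual one.

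Let $L(x)y=x\circ y$ and $Q(x)=2L(x)^2-L(x^2)$. For an operator on $\E$, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $*$ denotes the adjoint. We put $g^{-*}=(g^{-1})^*$, and $P^\perp=I-P$ for an orthogonal projection $P$. Let $G$ be the identity component of the group of linear automorphisms of $\K$. We use the following facts from \cite{FK}.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} If $x$ has the eigenvalues $\lambda_i$, then $L(x)$ and $Q(x)$ are self-adjoint, with eigenvalues of the form $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively. For $x\in\inte\K$, the operator $Q(x^{1/2})$ belongs to $G$ and is the positive square root of $Q(x)$. Its inverse is $Q(x^{-1/2})$. It acts as multiplication by $x$ on elements that share a Jordan frame with $x$.
\item\label{F2} For $g\in G$ and $x\in\inte\K$, we have $g^*\in G$ and $(gx)^{-1}=g^{-*}x^{-1}$. An element of $G$ that fixes $\e$ is an orthogonal automorphism of the algebra.
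\item\label{F3} The Lie algebra of $G$ consists of the operators $D+L(v)$, where $v\in\E$ and $D$ is a derivation of $\E$. A derivation satisfies $D^*=-D$ and $D\e=0$.
\item\label{F4} The gradient of $\log\det x$ is $x^{-1}$, and the derivative of $x\mapsto x^{-1}$ is $-Q(x)^{-1}$.
\end{enumerate}
For a second-order cone, the derivations are the infinitesimal rotations about its axis. For real symmetric matrices, they are the maps $X\mapsto\Omega X-X\Omega$ with $\Omega$ skew-symmetric.

\subsection{Intersection of an affine subspace and a symmetric cone}
Let $K$ be the cone of squares of an algebra $\E_0$ with unit $\e_0$, and let $H\subset\E_0$ be a nonempty affine subspace. From now on, we put
\[
\E=\E_0\times\R,\qquad \K=K\times\R_+,\qquad V=\operatorname{span}(H\times\{1\}).
\]
Thus $n=\dim\E_0+1\ge2$, and $u\in H$ if and only if $(u;1)\in V$. Let $H^\perp$ be the set of vectors orthogonal to all points of $H$. If $H\cap K\neq\emptyset$, then the nonzero elements of $H^\perp\cap K$ are the \emph{reducing certificates} of the first step of facial reduction.

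For $t>0$, consider the system
\begin{equation}\label{eq:path}
x\in V+t\e,\qquad x^{-1}\in V^\perp+\e .
\end{equation}
The next lemma collects standard properties of its solution, the central path. The proof is given in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
For each $t>0$, \eqref{eq:path} has a unique solution $x(t)\in\inte\K$, and the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $x(t)$ is real analytic. Near each point $(t,x(t))$, the complex solutions of \eqref{eq:path} form a smooth curve.
\item\label{P2} $\tr x(t)+t\tr x(t)^{-1}=r(1+t)$.
\item\label{P3} $z\preceq(\tr z)\,x(t)$ for all $z\in V\cap\K$, and $z\preceq(\tr z)\,t\,x(t)^{-1}$ for all $z\in V^\perp\cap\K$.
\end{enumerate}
\end{lemma}

We put $g_*(t)=Q(x(t)^{1/2})$, and we let $P_t$ be the orthogonal projection onto $g_*(t)^{-1}V$. We call $s=\log(1/t)$ the \emph{scale}, and a dot denotes $d/ds$. We say that a function $\phi(t)$ has \emph{degree at most $N$} if $R(t,\phi(t))\equiv0$ for a nonzero polynomial $R$ of total degree at most $N$. We fix an orthonormal basis of $\E$. The following lemma is proved in Appendix~\ref{app:degree}.

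\begin{lemma}\label{lem:degree}
There is an integer $N\ge1$, depending only on $K$, such that for every $H$ the entries of $P_t$ and the coordinates of $x(t)$ and $t\,x(t)^{-1}$ have degree at most $N$. One can take $N\le(4n+1)4^n$. If $K$ is the product of $m$ second-order cones, one can also take $N\le(cn)^{2m+4}$ with an absolute constant $c$.
\end{lemma}

\subsection{Lemma for the convergence rate}
A bounded algebraic function is almost constant away from finitely many scales. We need this fact with constants that do not depend on the coefficients of its equation. The proof is given in Appendix~\ref{app:annulus}.

\begin{lemma}\label{lem:annulus}
There is an absolute constant $c_0$ with the following property. Let $\phi:(0,\infty)\to[-1,1]$ be real analytic and of degree at most $N$. Then there is a set $\Sigma_\phi\subset\R$ of at most $N^2+N$ points such that
\[
|\dot\phi|\le c_0e^{-\rho/N}\quad\text{at the scale } s
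\]
whenever $\rho\ge8N$ and $(s-\rho,s+\rho)\cap\Sigma_\phi=\emptyset$.
\end{lemma}

\section{Rescaled projection method and the convergence rate}\label{sec:main}
The state of the algorithm is a pair $(g,t)\in G\times(0,1]$, where $g\e$ approximates $x(t)$. In the coordinates rescaled by $g$, this point is $\e$, and the two affine subspaces in \eqref{eq:path} become the factors of
\[
\mathcal A(g,t)=(g^{-1}V+a)\times(g^*V^\perp+b),\qquad a=t\,g^{-1}\e,\quad b=g^*\e .
\]
Let $P$ be the orthogonal projection onto $g^{-1}V$. Then $P^\perp$ projects onto $g^*V^\perp$.

\emph{Projection step.} The projection of $(\e,\e)$ onto $\mathcal A(g,t)$ is $(\e+P^\perp(a-\e),\ \e+P(b-\e))$. We define
\[
\xi(g,t)=P^\perp(a-\e)-P(b-\e),\qquad \delta(g,t)=\|\xi(g,t)\| .
\]
Thus $\delta(g,t)$ is the distance from $(\e,\e)$ to $\mathcal A(g,t)$, and
\begin{equation}\label{eq:inA}
(\e+\xi,\ \e-\xi)\in\mathcal A(g,t).
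\end{equation}
The projection onto $\K$ is $z\mapsto(z+(z^2)^{1/2})/2$. We return to the cone by its smoothed version $\Pi(z)=(z+(z^2+4\e)^{1/2})/2$, and we rescale so that the new point is $\e$:
\begin{equation}\label{eq:proj}
g^+=g\,Q(w^{1/2}),\qquad w=\Pi(2\xi(g,t)).
\end{equation}

\emph{Rescaling step.} An operator $A$ preserves $g^{-1}V$ if and only if $P^\perp AP=0$. We therefore solve the linear least squares problem
\begin{equation}\label{eq:ls}
\min\bigl\{\|P^\perp(D-L(P^\perp\e))P\|_F : D\text{ is a derivation of }\E\bigr\}.
\end{equation}
Let $D$ be any minimizer. Of the two operators $D-L(P^\perp\e)$ and $-L(P^\perp\e)$, let $A(g)$ be one for which $\|P^\perp AP\|$ is smaller. We put
\[
\eta(g)=\|P^\perp A(g)P\|/\omega .
\]
By \ref{F1}, $\|L(P^\perp\e)\|\le\omega$. Hence $\eta(g)\le1$, and $\omega\eta(g)$ is at most the optimal value of \eqref{eq:ls}.

\begin{algorithm}\label{alg}
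Let $p=4+\lceil\log_2\log_2n\rceil$, $g_0=I$ and $t_0=1$. For $k=0,1,\ldots$, do the following.
\begin{enumerate}[label=\arabic*.]
\item With $\xi_k=\xi(g_k,t_k)$, output $x_k=g_k(\e+\xi_k)$ and $y_k=g_k^{-*}(\e-\xi_k)$.
\item Put $\mu_k=\max\{\delta(g_k,t_k),\eta(g_k),t_k\}$ and $\tau_k=\dfrac{2+\log(1/\mu_k)}{8\omega}$.
\item Put $g=g_k\exp(\tau_kA(g_k))$ and $t_{k+1}=t_ke^{-\tau_k}$.
\item Apply \eqref{eq:proj} to $g$ exactly $p$ times with $t=t_{k+1}$, and call the result $g_{k+1}$.
\end{enumerate}
\end{algorithm}

One iteration uses $O(\log\log n)$ projections and spectral decompositions, one least squares problem with at most $n^2$ unknowns, and one matrix exponential. We write $x_k=(\lambda_ku_k;\lambda_k)$ and $y_k=(q_k;\nu_k)$ with $u_k,q_k\in\E_0$. The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $K$, such that the following hold for every nonempty affine subspace $H$.
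\begin{enumerate}[label=(\arabic*)]
\item\label{M1} For all $k\ge0$, we have $\lambda_k>0$, $u_k\in\inte K$ and
\[
t_k\le\min\bigl\{\exp(1-e^{k/C}),\ \exp(-k/(4\sqrt r))\bigr\}.
\]
\item\label{M2} If $z\in H\cap K$, then $\dist(u_k,H)\le2(1+\tr z)\dist(\e_0,H)\,t_k$ for all $k$.
\item\label{M3} If $z\in H$ and $z\succeq\sigma\e_0$ with $0<\sigma\le1$, then
\[
\frac{\lambda_ku_k-t_k\e_0}{\lambda_k-t_k}\in H\cap\inte K\qquad\text{for all }k>C\log\Bigl(1+\log\frac{2(1+\tr z)}{\sigma}\Bigr).
\]
\item\label{M4} If $H\cap K\neq\emptyset$, then $u_k$ converges to a point of $\ri(H\cap K)$ and $t_kq_k$ converges to a point of $\ri(H^\perp\cap K)$. If $H\cap K=\emptyset$, then $\lambda_k\to0$. In each case the error is $O(\exp(-e^{k/C}/C))$, where the constant implied by $O$ depends on $H$.
\end{enumerate}
One can take $C=O(\sqrt r\,n^2N^3\log n)$ with $N$ from Lemma~\ref{lem:degree}. Thus $C=2^{O(n)}$ in general, and $C=n^{O(m)}$ for the product of $m$ second-order cones.
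\end{theorem}

We first analyze the two steps. We then bound $\eta$, and finally we count the iterations.

\subsection{The projection step}
\begin{lemma}\label{lem:proj}
Let $\delta=\delta(g,t)$.
\begin{enumerate}[label=(\arabic*)]
\item If $\delta\le1/2$, then $\delta(g^+,t)\le\delta^2$.
\item If $\delta\le1/4$, then there is $h\in G$ such that $gh\e=x(t)$ and $\|h^{\pm1}-I\|\le3\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $v=(\xi^2+\e)^{1/2}-\e$. Then $w=\e+\xi+v$ and $w^{-1}=\e-\xi+v$. By \eqref{eq:inA} and \ref{F1}, the set $\mathcal A(g^+,t)$ contains
\[
\bigl(Q(w^{-1/2})(\e+\xi),\ Q(w^{1/2})(\e-\xi)\bigr)=(\e-w^{-1}\circ v,\ \e-w\circ v).
\]
The eigenvalues satisfy $0\le v_i\le\xi_i^2/2$ and $w_i^2+w_i^{-2}=2+4\xi_i^2\le3$. Hence $\delta(g^+,t)^2\le\frac34\sum_i\xi_i^4\le\delta^4$.

(2) Since $|\log w_i|\le|\xi_i|\le\delta$, we have $\|Q(w^{1/2})^{\pm1}-I\|\le e^\delta-1$. Repeat \eqref{eq:proj} indefinitely. By (1), the successive values of $\delta(\cdot,t)$ have sum at most $2\delta$. Therefore the product of the factors converges to some $h\in G$ with $\|h^{\pm1}-I\|\le e^{2\delta}-1\le3\delta$. By continuity $\delta(gh,t)=0$. By \ref{F2}, this means that $gh\e$ solves \eqref{eq:path}.
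\end{proof}

\subsection{The rescaling step}
\begin{lemma}\label{lem:rescale}
Let $A=A(g)$. For all $\tau\ge0$,
\[
\delta(ge^{\tau A},te^{-\tau})\le e^{2\omega\tau}\Bigl(\delta(g,t)+\tfrac12\omega^2\tau^2\eta(g)\Bigr).
\]
\end{lemma}
\begin{proof}
Write $\eta=\eta(g)$. The self-adjoint part of $A$ is $-L(P^\perp\e)$, and its norm is at most $\omega$. Hence $e^{\pm\theta A}$ and $e^{\pm\theta P^\perp AP^\perp}$ have norm at most $e^{\omega\theta}$ for $\theta\ge0$. The operator $U(\theta)=P^\perp e^{\theta A}P$ satisfies
\[
U(0)=0,\qquad U'=(P^\perp AP^\perp)U+(P^\perp AP)e^{\theta A}P .
\]
Variation of constants, applied to $A$ and to $-A$, gives
\begin{equation}\label{eq:duhamel}
\|P^\perp e^{\pm\theta A}P\|\le\omega\eta\,\theta e^{\omega\theta}.
\end{equation}
By \ref{F3}, we have $(I+A)\e=P\e$ and $A^*\e=-P^\perp\e$. Thus
\[
e^{\tau A}\e-e^{-\tau}\e=\int_0^\tau e^{\theta-\tau}e^{\theta A}P\e\,d\theta,\qquad
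e^{-\tau A^*}\e-\e=\int_0^\tau e^{-\theta A^*}P^\perp\e\,d\theta .
\]
The two factors of $\mathcal A(ge^{\tau A},te^{-\tau})$ are $e^{-\tau A}(g^{-1}V+e^{-\tau}a)$ and $e^{\tau A^*}(g^*V^\perp+b)$. By \eqref{eq:duhamel} and its adjoint, their distances from $\e$ are at most
\begin{align*}
e^{\omega\tau}\|P^\perp(e^{\tau A}\e-e^{-\tau}a)\|&\le e^{2\omega\tau}\bigl(\|P^\perp(a-\e)\|+\tfrac12\omega\eta\tau^2\|P\e\|\bigr),\\
e^{\omega\tau}\|P(e^{-\tau A^*}\e-b)\|&\le e^{2\omega\tau}\bigl(\|P(b-\e)\|+\tfrac12\omega\eta\tau^2\|P^\perp\e\|\bigr),
\end{align*}
respectively. Since $\|P\e\|^2+\|P^\perp\e\|^2=\omega^2$, the triangle inequality in $\R^2$ completes the proof.
\end{proof}

\begin{remark}
The derivation $D$ does not change the initial velocity $A\e$ of the curve $e^{\tau A}\e$. It bends the curve. For $D=0$ we obtain a geodesic predictor, and the lemma guarantees a step of order $1/\omega$. A good choice of $D$ makes $\eta$ small, and for small $\delta$ the lemma then permits a step of order $\log(1/\eta)/\omega$.
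\end{remark}

\subsection{Self-similarity at all but boundedly many scales}
The next lemma shows that the rescaled subspace has an approximate symmetry whenever it moves slowly.

\begin{lemma}\label{lem:eta}
If $\delta=\delta(g,t)\le1/4$, then $\eta(g)\le\|\dot P_t\|_F+15\sqrt n\,\delta$.
\end{lemma}
\begin{proof}
We first consider the exact path. Put $A_*=g_*^{-1}\dot g_*$. By \ref{F3}, $A_*=D_*+L(v_*)$, where $D_*$ is a derivation and $v_*=A_*\e=g_*^{-1}\dot x$. Differentiating \eqref{eq:path}, we obtain
\[
\dot x\in V-t\e=V-x,\qquad Q(x)^{-1}\dot x\in V^\perp .
\]
Hence $v_*+\e\in g_*^{-1}V$ and $v_*\in g_*V^\perp$. This means that $v_*=-P_t^\perp\e$.

For a fixed $z\in V$, the vector $\zeta=g_*^{-1}z$ satisfies $\dot\zeta=-A_*\zeta$ and $P_t\zeta=\zeta$. Differentiating the second identity gives $\dot P_tP_t=-P_t^\perp A_*P_t$. Therefore
\begin{equation}\label{eq:speed}
\|P_t^\perp A_*P_t\|_F\le\|\dot P_t\|_F .
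\end{equation}
Next we bound $A_*$. Take an orthonormal basis of eigenvectors of $g_*$, with eigenvalues $\gamma_i>0$. Since $\dot g_*=g_*A_*$ is self-adjoint, we have $\gamma_i(A_*)_{ij}=\gamma_j(A_*)_{ji}$. Thus $(A_*)_{ij}$ and $(A_*)_{ji}$ have the same sign, and
\begin{equation}\label{eq:size}
\|A_*\|_F\le\|A_*+A_*^*\|_F=2\|L(v_*)\|_F\le2\sqrt n\,\omega .
\end{equation}

Now let $h$ be as in Lemma~\ref{lem:proj}. The element $O=g_*^{-1}gh$ of $G$ fixes $\e$, so it is an orthogonal automorphism of the algebra. Consequently, $\bar P=O^{-1}P_tO$ is the projection onto $h^{-1}g^{-1}V$, and
\[
\bar A=O^{-1}A_*O=\bar D-L(\bar P^\perp\e)
\]
for a derivation $\bar D$. The bounds \eqref{eq:speed} and \eqref{eq:size} also hold with $\bar P$ and $\bar A$ on the left-hand side. Moreover,
\[
\|P-\bar P\|=\max\{\|P^\perp\bar P\|,\|\bar P^\perp P\|\}\le\max\|h^{\pm1}-I\|\le3\delta .
\]
Using $\bar D$ in \eqref{eq:ls}, we obtain
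\begin{align*}
\omega\eta(g)&\le\|\bar P^\perp\bar A\bar P\|_F+2\|P-\bar P\|\,\|\bar A\|_F+\|L((P-\bar P)\e)\|_F\\
&\le\|\dot P_t\|_F+12\sqrt n\,\omega\delta+3\sqrt n\,\omega\delta .
\end{align*}
Since $\omega\ge1$, the assertion follows.
\end{proof}

For $s\ge0$ and $t=e^{-s}$, we define $\Phi(s)=t+\|\dot P_t\|_F$. We put $B=\max\{8,\log(2nc_0+2)\}$, so that $B=O(\log n)$.

\begin{proposition}\label{prop:similar}
For every $H$, there is a set $\Sigma\subset\R$ with $0\in\Sigma$ and $|\Sigma|\le3n^2N^2$ such that
\[
\min\{1,2\Phi(s)\}\le\exp\bigl(B-\dist(s,\Sigma)/N\bigr)\qquad(s\ge0).
\]
\end{proposition}
\begin{proof}
The entries of $P_t$ are real analytic, lie in $[-1,1]$ and have degree at most $N$. Let $\Sigma$ consist of $0$ and the points of the sets $\Sigma_\phi$ of Lemma~\ref{lem:annulus} for these $n^2$ entries. Put $\rho=\dist(s,\Sigma)$. If $\rho<8N$, then the right-hand side is at least $1$. Otherwise $\|\dot P_t\|_F\le nc_0e^{-\rho/N}$. In addition, $t\le e^{-\rho}\le e^{-\rho/N}$ because $0\in\Sigma$.
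\end{proof}

The set $\Sigma$ depends on $H$, and its points can be arbitrarily far apart. Only their number enters the following proof.

\subsection{Proof of Theorem~\ref{thm:main}}
We write
\[
\delta_k=\delta(g_k,t_k),\quad s_k=\log(1/t_k),\quad \ell_k=\log(1/\mu_k),\quad \rho_k=\dist(s_k,\Sigma).
\]

\emph{Step 1: the iterates stay close to the path.} We prove by induction that $\delta_k\le2^{-16}$ and
\begin{equation}\label{eq:delta}
\delta_{k+1}\le n^{-16}\mu_k^8 .
\end{equation}
We have $\delta_0=0$. Assume that $\delta_k\le2^{-16}$, so that $0<\mu_k\le1$. Put $\theta=\omega\tau_k$. Then $e^{2\theta}=e^{1/2}\mu_k^{-1/4}$ and $\theta^2\le e^{2\theta-2}$. By Lemma~\ref{lem:rescale}, after step 3 of the algorithm the value of $\delta$ is at most
\[
e^{1/2}\mu_k^{-1/4}\delta_k+\tfrac12e^{4\theta-2}\mu_k\le\Bigl(e^{1/2}\delta_k^{1/4}+\frac1{2e}\Bigr)\mu_k^{1/2}\le\tfrac12\mu_k^{1/2}.
\]
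Since $2^p\ge16\log_2n\ge16$, Lemma~\ref{lem:proj} gives \eqref{eq:delta}. In particular, $\delta_{k+1}\le2^{-16}$.

It follows that $\e\pm\xi_k\in\inte\K$. Together with \eqref{eq:inA}, this gives
\begin{equation}\label{eq:xy}
x_k\in(V+t_k\e)\cap\inte\K,\qquad y_k\in(V^\perp+\e)\cap\inte\K .
\end{equation}
Thus $\lambda_k>0$ and $u_k\in\inte K$. Since $\tau_k\ge1/(4\omega)$, we also obtain $t_k\le\exp(-k/(4\sqrt r))$.

\emph{Step 2: the steps are long far from $\Sigma$.} We prove by induction that
\begin{equation}\label{eq:long}
\ell_k\ge\rho_k/N-B .
\end{equation}
This holds for $k=0$ because $\rho_0=0$. By Lemma~\ref{lem:eta} and \eqref{eq:delta},
\[
\mu_{k+1}\le\Phi(s_{k+1})+15\sqrt n\,\delta_{k+1}\le\Phi(s_{k+1})+\tfrac14\mu_k^8 .
\]
Hence $\mu_{k+1}\le2\Phi(s_{k+1})$ or $\mu_{k+1}\le\mu_k^8/2$. In the first case, \eqref{eq:long} for $k+1$ follows from $\mu_{k+1}\le1$ and Proposition~\ref{prop:similar}. In the second case, we use $\tau_k\le(2+\ell_k)/8$ and $\rho_{k+1}\le\rho_k+\tau_k$ to obtain
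\[
\ell_{k+1}\ge8\ell_k+\log2\ge\ell_k+\tau_k\ge\rho_k/N-B+\tau_k\ge\rho_{k+1}/N-B .
\]

\emph{Step 3: the number of iterations.} Put $\beta=1/(8\omega BN)<1$. By \eqref{eq:long},
\[
\frac{1+\rho_j}{BN}\le\frac{1+\ell_j+B}{B}\le2+\ell_j,
\]
that is, $\tau_j\ge\beta(1+\rho_j)$. Thus $[s_j,s_{j+1}]$ contains the interval $[s_j,s_j+\beta(1+\rho_j)]$. On the latter interval, $1+\dist(s,\Sigma)\le2(1+\rho_j)$. Summing over $j<k$, we obtain
\[
\frac{k\beta}2\le\int_0^{s_k}\frac{ds}{1+\dist(s,\Sigma)}\le\sum_{s'\in\Sigma}\int_0^{s_k}\frac{ds}{1+|s-s'|}\le2|\Sigma|\log(1+s_k).
\]
Therefore $s_k\ge e^{k/C}-1$ with
\[
C=96\sqrt r\,Bn^2N^3 .
\]
This proves \ref{M1} and the statements on the size of $C$.

\emph{Step 4: proof of \ref{M2} and \ref{M3}.} Since $\delta_k\le1/2$, we have $(\e+\xi_k)^{-1}\preceq2(\e-\xi_k)$. By \ref{F2}, this gives $x_k^{-1}\preceq2y_k$. For $z\in H\cap K$, it follows from \eqref{eq:xy} that
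\begin{equation}\label{eq:inverse}
\langle x_k^{-1},(z;1)\rangle\le2\langle y_k,(z;1)\rangle=2(1+\tr z).
\end{equation}
In particular, $1/\lambda_k\le2(1+\tr z)$. The vector $x_k-t_k\e-(\lambda_k-t_k)(z;1)$ belongs to $V$, and its last coordinate is zero. Hence $\lambda_k(u_k-z)-t_k(\e_0-z)$ is parallel to $H$, and
\[
\dist(u_k,H)=\frac{t_k}{\lambda_k}\dist(\e_0,H).
\]
This proves \ref{M2}.

Under the assumption of \ref{M3}, we have $(z;1)\succeq\sigma\e$. Then \eqref{eq:inverse} gives $\tr x_k^{-1}\le2(1+\tr z)/\sigma$. Thus every eigenvalue of $x_k$ is at least $\sigma/(2(1+\tr z))$. By \ref{M1}, this number exceeds $t_k$ for the stated values of $k$. Hence $x_k-t_k\e\in V\cap\inte\K$, and we divide this vector by its last coordinate.

\emph{Step 5: proof of \ref{M4}.} By \ref{P2}, the eigenvalues of $x(t)$ and $t\,x(t)^{-1}$ are at most $2r$ for $t\le1$. By Lemma~\ref{lem:degree} and Puiseux's theorem, these two curves have limits $\bar x\in V\cap\K$ and $\bar y\in V^\perp\cap\K$ as $t\to0$, and the errors are $O(t^{1/N})$.

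Let $h$ be given by Lemma~\ref{lem:proj} for $(g_k,t_k)$. Since $g_kh$ is the product of $g_*(t_k)$ and an orthogonal map, both $\|g_k\|$ and $t_k\|g_k^{-1}\|$ are at most $4r$. Therefore
\[
x_k-x(t_k)=g_k(\e+\xi_k-h\e),\qquad t_k\bigl(y_k-x(t_k)^{-1}\bigr)=t_kg_k^{-*}(\e-\xi_k-h^{-*}\e)
\]
are $O(\delta_k)$. By \eqref{eq:long} and $\rho_k\ge s_k-\max\Sigma$, we have $\delta_k\le\mu_k=O(t_k^{1/N})$. Since $N\le C$, we conclude that $x_k\to\bar x$ and $t_ky_k\to\bar y$ with the error $O(\exp(-e^{k/C}/C))$.

If $H\cap K=\emptyset$, then the last coordinate $\bar\lambda$ of $\bar x$ is zero. Suppose that $H\cap K\neq\emptyset$. By \ref{P3}, we have $(z;1)\preceq(1+\tr z)\bar x$ for every $z\in H\cap K$. Hence $\bar\lambda>0$ and $\bar x=(\bar\lambda\bar u;\bar\lambda)$ with $\bar u\in H\cap K$. Moreover, $\bar u+\epsilon(\bar u-z)\in H\cap K$ for all small $\epsilon>0$. This shows that $\bar u\in\ri(H\cap K)$, and $u_k\to\bar u$ at the stated rate. Finally, pairing with $(\bar u;1)$ shows that $V^\perp\cap\K=(H^\perp\cap K)\times\{0\}$. The second part of \ref{P3} shows in the same way that $\bar y$ lies in the relative interior of this cone. \qed

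\section{Examples}\label{sec:ex}
\subsection{Example 1: the product of two second-order cones}\label{sec:ex1}
Let $K$ be the product of two second-order cones in $\R^3$. In each factor we use the coordinates $(x_0+x_1,\,x_0-x_1,\,x_2)$. The affine subspace of \cite[Section 4.1]{OSW1} is then
\[
H=\{(2+2X,\ 0,\ Y;\ 2+3Y,\ Y,\ X):X,Y\in\R\}.
\]
It meets $K$ only at $X=Y=0$, and the singularity degree is two. It is proved in \cite{OSW1} that the APM, started close to a curve $Y=X^2/2+O(X^4)$, converges at the rate $\Theta(k^{-1/6})$.

The maps $\operatorname{diag}(1,t,t^{1/2};1,t^{1/2},t^{1/4})$ form a one-parameter group of automorphisms of $K$. After a change of parameters, the inverse image of $H$ under such a map is
\[
\{(2+2t^{1/4}X,\ 0,\ Y;\ 2+3t^{1/2}Y,\ Y,\ X):X,Y\in\R\}.
\]
As $t\to0$, it tends to $\{(2,0,Y;2,Y,X)\}$. This subspace is invariant under the group, and the half-parabola $Y=X^2/2$, $X>0$, is an orbit in it. Algorithm~\ref{alg} is designed to detect symmetries of this kind without being given the exponents. By Theorem~\ref{thm:main}, it comes within $\epsilon$ of the solution in $O(\log\log(1/\epsilon))$ iterations. The slow sequences of the APM need a number of iterations of order $\epsilon^{-6}$.

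The uniformity of the theorem can be seen in the subspaces $H+\sigma\e_0$ with small $\sigma>0$. Each of them meets $\inte K$, so a local analysis treats it as a regular problem. However, its central path is close to that of $H$ on arbitrarily long ranges of scales when $\sigma$ is small. By \ref{M3}, the algorithm finds an interior solution in $O(\log\log(1/\sigma))$ iterations, with an absolute constant.

\subsection{Example 2: conic optimization without strict complementarity}
Let $K'$ be a symmetric cone and $U$ a linear subspace. Consider the problem of minimizing $\langle c,x\rangle$ over $x\in(f+U)\cap K'$, whose dual variable is $y\in(c+U^\perp)\cap K'$. On $(f+U)\times(c+U^\perp)$, the duality gap is the affine function
\[
\langle x,y\rangle=\langle x,c\rangle+\langle f,y\rangle-\langle f,c\rangle .
\]
Let $H$ be its zero set, and let $K=K'\times K'$. Assume that there is an optimal pair with zero gap. Then $H\cap K$ is the set of optimal pairs, and Theorem~\ref{thm:main} applies. The infeasibility and the gap decrease doubly exponentially, with a constant $C$ that is the same for all data $(U,f,c)$. The iterates converge to a relative interior point of the optimal set. Strict feasibility, strict complementarity and nondegeneracy are not needed.

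\appendix
\section{Proof of Lemma~\ref{lem:path}}\label{app:path}
The function $\tr x-\log\det x$ is strictly convex on $\inte\K$ and has compact sublevel sets. The set $V+t\e$ contains $t\e\in\inte\K$. Hence the function has a unique minimizer on this set. By \ref{F4}, the optimality condition is \eqref{eq:path}.

\ref{P1}: Let $P_V$ be the projection onto $V$. The derivative of $x\mapsto(P_V^\perp x,P_Vx^{-1})$ is $\zeta\mapsto(P_V^\perp\zeta,-P_VQ(x)^{-1}\zeta)$. It is injective because $Q(x)^{-1}$ is positive definite. The holomorphic implicit function theorem now gives the assertion.

\ref{P2}: Expand the identity $\langle x-t\e,\,x^{-1}-\e\rangle=0$.

\ref{P3}: For $z\in V\cap\K$, the element $Q(x^{-1/2})z\in\K$ has the trace $\langle x^{-1},z\rangle=\tr z$. Hence $Q(x^{-1/2})z\preceq(\tr z)\e$, that is, $z\preceq(\tr z)x$. For $z\in V^\perp\cap\K$, we have $\langle x,z\rangle=t\tr z$, and the same argument applies to $Q(x^{1/2})z$.

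\section{Proof of Lemma~\ref{lem:degree}}\label{app:degree}
We use B\'ezout's inequality: the degrees of the irreducible components of the common zero set of $j$ polynomials of degree at most $d_1$ have sum at most $d_1^j$ \cite[Example 12.3.1]{Fulton}. It has the following consequence.

Let $(t,\zeta(t))$ be a real analytic arc on which $j$ such polynomials vanish. Suppose that their complex zero set is a curve near one point of the arc. Then the Zariski closure $\Gamma$ of the arc is an irreducible component of dimension one, so $\deg\Gamma\le d_1^j$. Let $\phi=F_1/F_0$ on the arc, where $F_0$ and $F_1$ are polynomials of degree at most $d_2$ and $F_0$ does not vanish on the arc. Under the map $(t,F_1/F_0)$, a generic line of the plane pulls back to a hypersurface of degree at most $d_2+1$ that does not contain $\Gamma$. Hence $\phi$ has degree at most $(d_2+1)d_1^j$.

Let $W_0$ be a matrix whose columns form a basis of $V^\perp$. Then
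\begin{equation}\label{eq:projector}
P_t^\perp=W(W^TW)^{-1}W^T,\qquad W=g_*(t)W_0 .
\end{equation}

\emph{General symmetric cones.} We use the unknowns $v=x^{1/2}$ and $v'=x^{-1/2}$. They satisfy the $2n$ quadratic equations
\[
v\circ v'=\e,\qquad v^2-t\e\in V,\qquad v'^2-\e\in V^\perp .
\]
Near the arc, $L(v)$ is invertible. Thus the first equation forces $v'=v^{-1}$, and the map $v\mapsto v^2$ is locally biholomorphic. By \ref{P1}, the complex zero set is locally a curve. Since $g_*=Q(v)$ is quadratic in $v$, the entries of \eqref{eq:projector} are rational functions with $d_2\le4n$. The same bound holds for $x=v^2$ and $tx^{-1}=tv'^2$. Hence $N\le(4n+1)2^{2n}$.

\emph{Products of $m$ second-order cones.} Write $x=(x_1;\ldots;x_{m+1})$ and $x_i=(x_{i0};\bar x_i)$. The last block is the factor $\R$, for which $\bar x_{m+1}$ is empty. Let $\e_i$ be the unit of the $i$th block. We introduce the $2m+2$ unknowns $\alpha_i,\zeta_i$ by
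\begin{equation}\label{eq:alpha}
\alpha_i=2x_{i0},\qquad \zeta_i^2(x_{i0}^2-\bar x_i^T\bar x_i)=1,
\end{equation}
with $\zeta_i>0$ on the path. Since $x_i^2-\alpha_ix_i+\zeta_i^{-2}\e_i=0$, we have
\[
x_i^{-1}=\zeta_i^2(\alpha_i\e_i-x_i),\qquad Q(x_i^{1/2})=\frac{Q(\zeta_ix_i+\e_i)}{\zeta_i^2\alpha_i+2\zeta_i}.
\]
After we substitute the first formula, \eqref{eq:path} becomes a square linear system in $x$. It is nonsingular on the path, because multiplication of the $i$th block by $\zeta_i^2$ is positive definite. By Cramer's rule, $x$ is a rational function of $(t,\alpha,\zeta)$ whose numerators and common denominator have degree $O(n)$.

Substituting this function into \eqref{eq:alpha} and clearing denominators, we obtain $2m+2$ equations of degree $O(n)$ in $(t,\alpha,\zeta)$. Near the arc, each complex solution yields a solution $x$ of \eqref{eq:path}, and $(\alpha,\zeta)$ is a holomorphic function of $x$ by \eqref{eq:alpha}. Hence the zero set is locally a curve by \ref{P1}. The coordinates of $x$ and $tx^{-1}$ and the entries of $g_*$ have numerators and a common denominator of degree $O(n)$. Thus the entries of \eqref{eq:projector} have $d_2=O(n^2)$. Therefore $N\le(cn)^{2m+4}$.

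\section{Proof of Lemma~\ref{lem:annulus}}\label{app:annulus}
We use Schottky's theorem in the following form \cite[Chapter XII]{Conway}. There is an absolute constant $c_1$ such that, if a holomorphic function on a disc omits the values $\pm2$ and has modulus at most $1$ at the center, then its modulus is at most $c_1$ on the closed concentric disc of half the radius.

Let $R(t,\phi(t))\equiv0$ and $\deg R\le N$. Since $\phi$ is analytic, we may assume that $R(t,z)$ is irreducible over $\mathbb C$. It depends on $z$, and it is not a multiple of $z\pm2$. Hence
\[
\Delta(t)=\operatorname{Res}_z(R,\partial_zR)(t)\cdot R(t,2)\cdot R(t,-2)
\]
is a nonzero polynomial of degree at most $N(N-1)+2N$. It is divisible by the leading coefficient of $R$ with respect to $z$. We define
\[
\Sigma_\phi=\{-\log|t|:t\in\mathbb C\setminus\{0\},\ \Delta(t)=0\}.
\]

Suppose that $\rho\ge8N$ and $(s_0-\rho,s_0+\rho)\cap\Sigma_\phi=\emptyset$. Over the annulus $e^{-s_0-\rho}<|t|<e^{-s_0+\rho}$, the curve $R=0$ is an unramified covering with at most $N$ sheets, and it avoids $z=\pm2$. Therefore $f(s)=\phi(e^{-s})$ extends holomorphically to the strip $|\operatorname{Re}s-s_0|<\rho$. The extension omits $\pm2$, and it has the period $2\pi\mathrm{i}\nu$ for some integer $\nu$ with $1\le\nu\le N$.

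Put $\rho'=\rho-2\pi N>N$. We apply Schottky's theorem to the discs of radius $2\pi N$ centered at the real points $s$ with $|s-s_0|\le\rho'$. This gives $|f|\le c_1$ for $|\operatorname{Re}s-s_0|\le\rho'$ and $|\operatorname{Im}s|\le\pi N$. By periodicity, the bound holds for all values of $\operatorname{Im}s$. Consider the Laurent expansion
\[
f(s)=\sum_{j\in\mathbb Z}f_je^{j(s-s_0)/\nu}.
\]
Cauchy's estimates on the lines $\operatorname{Re}s=s_0\pm\rho'$ give $|f_j|\le c_1e^{-|j|\rho'/\nu}$. Hence
\[
|f'(s_0)|\le2c_1\sum_{j\ge1}je^{-j\rho'/N}\le\frac{2c_1e^{2\pi}}{(1-e^{-1})^2}\,e^{-\rho/N},
\]
which is the desired inequality.

\end{document}
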